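# Tight complexity of the decentralized Riemannian natural gradient method with local Kronecker factors on the Grassmann manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized Riemannian natural gradient descent (DRNGD) method of Hu, Deng, Li and Li combines gradient tracking with a Kronecker-product preconditioner. It was claimed to converge at rate $\mathcal O(1/K)$ on the Stiefel and Grassmann manifolds. We show that the Grassmann claim is false and find the correct complexity. From a common initial frame, a tuned constant step size gives squared gradient norm at most $\varepsilon$ in $\mathcal O(\varepsilon^{-3/2})$ iterations. We prove a matching lower bound with two agents on a fixed manifold $\mathrm{Gr}(n,2)$. It holds for every sequence of common step sizes below a fixed threshold, even if pure consensus iterations are free. On one smooth instance, every sufficiently small constant step size leaves a limiting error bounded below independently of that step size. The lower bounds rely on two features of the method: its steps are horizontal, and one Kronecker factor is local to each agent.

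## 1 Introduction

We consider $N$ agents that minimize an average of negative log-likelihoods over the $d$-dimensional subspaces of $\mathbb R^n$:

$$
\min_{\Theta\in \mathrm{Gr}(n,d)}\ \varphi(\Theta):=\frac1N\sum_{i=1}^N\varphi_i(\Theta). \tag{1}
$$

Agent $i$ knows only $\varphi_i$. It stores its subspace as a *frame*, that is, an $n\times d$ matrix $\Theta_i$ with orthonormal columns.

Hu et al. (2023) proposed DRNGD for this problem. Their Theorem 1 states that a small fixed step size $\beta$ gives $\min_{k\le K}\|\operatorname{grad}\varphi(\bar\Theta_k)\|^2=\mathcal O(1/(\beta K))$. They emphasize two extensions of earlier theory: the direction may be preconditioned, and the manifold may be the Grassmann manifold. We determine what the method achieves when the two are combined.

### 1.1 Literature review

In Euclidean space, decentralized gradient descent finds a point with squared gradient norm $\varepsilon$ in $\mathcal O(\varepsilon^{-3/2})$ iterations (Koloskova et al., 2020). Gradient tracking (Xu et al., 2015; Qu and Li, 2018) removes the bias that a fixed step size causes in that method.

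On manifolds, Chen et al. (2021) proved an $\mathcal O(1/K)$ rate for gradient tracking on the Stiefel manifold. Deng and Hu (2023) treated compact submanifolds, and Sahinoglu et al. (2026) treated geodesically convex problems. These works add gradients in an ambient space in which each tangent vector has a unique representation. The same holds when subspaces are stored as projectors (Sarlette and Sepulchre, 2009). DRNGD instead adds matrices that depend on each agent's frame.

General first-order lower bounds have order $1/\varepsilon$ in our normalization (Carmon et al., 2020; see arXiv:2612.42959 for fixed dimensions). They are consistent with the rate claimed for DRNGD, and we know of no stronger lower bound for the method.

Our proofs use several known ideas. The rotation of a frame under horizontal motion is the holonomy studied by Simon (1983) and Wilczek and Zee (1984). Du et al. (2017) confined gradient descent to a tube and extended the objective by Whitney's theorem. We wind such a tube along the embedding of Assouad (1983), and we use the invariant-cone argument from hyperbolic dynamics.

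### 1.2 Our contributions

- **The correct guarantee.** For smooth losses, uniformly bounded positive definite preconditioners and a common initial frame, the bound $\mathcal O(1/(\beta K))$ holds for $K\le c\beta^{-3}$. This gives the rate $\mathcal O(K^{-2/3})$ (Theorem 1).
- **A matching lower bound.** With two agents on a fixed $\mathrm{Gr}(n,2)$, DRNGD needs $\Omega(\varepsilon^{-3/2})$ gradient steps (Theorem 2). The step sizes are common to the agents and lie below a threshold independent of $\varepsilon$. They may otherwise be chosen with full knowledge of the instance.
- **An error that small steps do not reduce.** On one smooth instance on $\mathrm{Gr}(6,2)$, no such sequence of step sizes makes the gradient tend to zero. With a constant step $\beta$, the gradient norm stays above a constant independent of $\beta$ after $\mathcal O(\beta^{-3})$ iterations (Theorem 3).

The last result disproves the Grassmann case of Theorem 1 of Hu et al. (2023). It does not affect the Stiefel case.

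### 1.3 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm. The set of frames is $\mathrm{St}(n,d)$. Put $P(\Theta)=\Theta\Theta^\top$ and $Q(\Theta)=I-P(\Theta)$, and let

$$
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad R_h=\cos h\,I+\sin h\,J .
$$

When the iteration index is omitted, a superscript $+$ denotes the next iterate and $\Delta$ the increment. The positive constants $c,C$ may change from line to line.

## 2 Preliminaries

### 2.1 Optimization on the Grassmann manifold

A function on $\mathrm{Gr}(n,d)$ is a function of frames with $\varphi(\Theta O)=\varphi(\Theta)$ for all orthogonal $O$. A tangent vector at $\Theta$ is represented by a *horizontal* matrix $\xi$, meaning $\Theta^\top\xi=0$ (Edelman et al., 1998). The gradient $\operatorname{grad}\varphi(\Theta)=Q(\Theta)\nabla\varphi(\Theta)$ satisfies

$$
\operatorname{grad}\varphi(\Theta O)=\operatorname{grad}\varphi(\Theta)\,O. \tag{2}
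$$

### 2.2 The DRNGD method

Let $W=(w_{ij})$ be the mixing matrix of one iteration. With $t$ communication rounds per iteration, it is the $t$-th power of the network matrix. Put $g_{i,k}=\operatorname{grad}\varphi_i(\Theta_{i,k})$. DRNGD starts from a common frame with $y_{i,0}=g_{i,0}$. On the Grassmann manifold, where Hu et al. take $Q$ as the tangent projection, it iterates

$$
\begin{aligned}
\xi_{i,k}&=Q(\Theta_{i,k})\Big(\alpha\sum_j w_{ij}\Theta_{j,k}-\beta_kF_{i,k}^{-1}y_{i,k}\Big),\\
\Theta_{i,k+1}&=(\Theta_{i,k}+\xi_{i,k})(I+\xi_{i,k}^\top\xi_{i,k})^{-1/2},\\
y_{i,k+1}&=\sum_j w_{ij}y_{j,k}+g_{i,k+1}-g_{i,k}.
\end{aligned}\tag{3}
$$

The original method has $\beta_k\equiv\beta$. An iteration with $\beta_k=0$ is a pure consensus iteration.

The operator $F_{i,k}$ is a Kronecker approximation of the Fisher matrix, in the manner of Martens and Grosse (2015). Write the gradient of a sample's loss as $BA^\top$. Agent $i$ computes $\hat A_{i,k}=\mathbb E[AA^\top]$ and $\hat B_{i,k}=\mathbb E[BB^\top]$ under its model, and may track their network averages $\bar A_{i,k}$ and $\bar B_{i,k}$.

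Given a damping parameter $\lambda>0$, the method uses a tracked factor only if its smallest eigenvalue is at least $\sqrt\lambda$. The tracked second factor $Q\bar B_{i,k}Q$ is singular, so it never passes this test. Hence

$$
F_{i,k}=A_{i,k}\otimes\big(Q\hat B_{i,k}Q+\sqrt\lambda I\big),\qquad A_{i,k}\in\{\bar A_{i,k},\ \hat A_{i,k}+\sqrt\lambda I\}, \tag{4}
$$

where $Q=Q(\Theta_{i,k})$. Hu et al. also keep the second factor local by design in their applications, to save communication.

### 2.3 Stationarity measure

Let $\bar\Theta_k$ be a frame that minimizes $\sum_i\|\bar\Theta_k-\Theta_{i,k}\|^2$. As in Hu et al. (2023), the error is

$$
\mathrm{err}_k=\max\Big\{\frac1N\sum_i\|\Theta_{i,k}-\bar\Theta_k\|^2,\ \|\operatorname{grad}\varphi(\bar\Theta_k)\|^2\Big\}.
$$

Our upper bound controls both terms. Our lower bounds concern only the second, which depends on the subspace alone.

## 3 Complexity of DRNGD on the Grassmann manifold

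### 3.1 Rotation of the local frames

Write $Q_i=Q(\Theta_i)$. Since the steps are horizontal, (3) gives

$$
\Theta_i^{+\top}\Theta_j^+=(I+\xi_i^\top\xi_i)^{-1/2}\Big(\Theta_i^\top\Theta_j+\xi_i^\top Q_i\Theta_j+(Q_j\Theta_i)^\top\xi_j+\xi_i^\top\xi_j\Big)(I+\xi_j^\top\xi_j)^{-1/2}. \tag{5}
$$

The change in $\Theta_i^\top\Theta_j$ is of second order in the steps and in the distance between the subspaces. In particular, the consensus term vanishes when all frames span one subspace, even if the frames differ. The contraction of the frame disagreement that Hu et al. (2023, Appendix B.2) take from the Stiefel analysis therefore fails.

A common initial frame does not remove the difficulty, because the second-order terms in (5) can accumulate. Once $\Theta_i=\Theta O_i$, equation (2) shows that the agents track $\frac1N\sum_i\operatorname{grad}\varphi_i(\Theta)O_i$ instead of the gradient of $\varphi$.

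### 3.2 Convergence analysis

**Assumption 1.** The matrix $W$ is symmetric, nonnegative and doubly stochastic, with second largest singular value $\sigma<1$. Moreover $\alpha\in(0,1]$. We put $\gamma=\alpha(1-\sigma)$ and $\rho=1-\gamma/2$.

**Assumption 2.** On the convex hull of $\mathrm{St}(n,d)$, each $\nabla\varphi_i$ is bounded by $L$ and is $L$-Lipschitz. Each $F_{i,k}$ is self-adjoint with spectrum in $[1/L,L]$.

The following theorem is proved in Appendix A.

**Theorem 1.** *Under Assumptions 1 and 2 there are $\bar\beta,c,C>0$, depending only on $n,d,N,L,\alpha,\sigma$, such that iteration (3) with a constant step $\beta\in(0,\bar\beta]$ satisfies*

$$
\frac1K\sum_{k<K}\mathrm{err}_k\le\frac{C}{\beta K}\qquad\text{for }1\le K\le c\beta^{-3}.
$$

*A suitable $\beta$ of order $K^{-1/3}$ therefore gives $\min_{k<K}\mathrm{err}_k=\mathcal O(K^{-2/3})$. If the consensus term in (3) is instead projected onto the tangent space of $\mathrm{St}(n,d)$, the displayed bound holds for all $K$.*

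The last sentence is essentially the Stiefel result of Chen et al. (2021) and Hu et al. (2023). We include it because it repairs the method without extra communication.

### 3.3 Hard instances

Let $N=d=2$ and $n=2m+2$. Fix $\alpha\in(0,1]$, $\sigma\in[0,1)$ and $\lambda>0$, and take

$$
W=\frac12\begin{pmatrix}1+\sigma&1-\sigma\\1-\sigma&1+\sigma\end{pmatrix}. \tag{6}
$$

The construction has a small parameter $b>0$. Unless stated otherwise, constants depend only on $\alpha,\sigma,\lambda,m$ and the constant $C_0$ below. We take $b$ sufficiently small in terms of these.

**Coordinates.** View $\mathbb X=\mathbb R^{2m\times2}$ as stacks of $m$ blocks of size $2\times2$. We embed it in $\mathbb R^{n\times2}$ by adding a zero top block. The frames

$$
V(a)=\begin{pmatrix}(I-a^\top a)^{1/2}\\ a\end{pmatrix},\qquad a\in\mathbb X,\quad\|a\|<1,
$$

define a chart of $\mathrm{Gr}(n,2)$. Write $a=x+z$, where $x\in\mathbb X_+$ has diagonal blocks and $z\in\mathbb X_-$ has off-diagonal blocks.

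Let $\Sigma=\operatorname{diag}(1,-1)$, $S=\operatorname{diag}(\Sigma,\dots,\Sigma)\in\mathbb R^{n\times n}$ and $Y^*=SY\Sigma$. Then

$$
V(x+z)^*=V(x-z),\qquad (YR_h)^*=Y^*R_{-h},\qquad \mathbb X_\pm J=\mathbb X_\mp .
$$

The two inverse preconditioners will be close to $\Lambda\pm bD$, up to a common scalar, where

$$
\Lambda=\begin{pmatrix}1/2&0\\0&1\end{pmatrix},\qquad D=\begin{pmatrix}0&2\\2&0\end{pmatrix}
$$

act on each block from the left. These two matrices do not commute.

For $x\in\mathbb X_+$, let $x',x''\in\mathbb R^m$ list the first and second diagonal entries of the blocks. Define

$$
\mathcal Lx=(u,w)=\Big(\tfrac1{\sqrt3}(2x'+x''),\ \sqrt{\tfrac23}\,(x'-x'')\Big).
$$

Then $\mathcal L^\top\mathcal L=\Lambda^{-1}$. Descent preconditioned by $\Lambda$ is thus ordinary gradient descent in $(u,w)$.

**Definition 1.** A *trap* with constant $C_0$ consists of a function $\Phi$ on $\mathbb R^m$, a function $\psi\ge0$ on an open subset, and a point $\bar u_0$. With $\mathcal K=\{\psi\le1/16\}$, we require:

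1. $\nabla\Phi$ is $C_0$-Lipschitz on $\mathbb R^m$ and bounded by $C_0$ on $\mathcal K$.
2. On every ball of radius $1/C_0$ centered in $\mathcal K$, $\psi$ is defined, and $\nabla\psi$ is bounded by $C_0$ and $C_0$-Lipschitz.
3. $\langle\nabla\psi,\nabla\Phi\rangle\ge1/C_0$ wherever $1/32\le\psi\le1/16$.
4. $\psi(\bar u_0)\le1/32$ and $|\Phi(\bar u_0)|\le1$.

We use two traps. The *ring* has $m=2$, $\psi(\bar u)=(\|\bar u\|-1)^2$ and $\bar u_0=(9/8,0)$. Its function $\Phi$ is smooth and equals $\psi$ for $\|\bar u\|\ge1/2$. The *tube* is given by the next lemma.

**Lemma 1.** *There are absolute constants $m,C_0$ such that for every $T\ge1$ there are a trap with $\mathcal K\subset\{\|\bar u\|\le C_0\sqrt T\}$ and a function $\vartheta:\mathcal K\to\mathbb R$ with the following properties.*

1. *$\vartheta(\bar u_0)=0$, and $|\vartheta(\bar u)-\vartheta(\bar u')|\le C_0\|\bar u-\bar u'\|$ whenever $\|\bar u-\bar u'\|\le1/C_0$.*
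2. *If $\bar u\in\mathcal K$ and $\|\nabla\Phi(\bar u)\|<1/C_0$, then $\vartheta(\bar u)>T$ and $\|\bar u-\bar u_0\|^2\ge T/4$.*

**Losses.** For the ring, set $\ell=b^3$ and $Z=J$. For the tube, take any $\ell\in(0,b^3]$ and set $T=b^6/\ell^2$ and $Z=0$. In both cases $\|u\|\le b^2/2$ and $\|Zu\|\le2\ell$ on $\ell\mathcal K$. With $u_0=\ell\bar u_0$ and a fixed unit vector $\mathbf e\in\mathbb R^m$, put

$$
f(u,w)=b\ell^2\Phi(u/\ell)+\tfrac12\|w\|^2,\qquad \omega(u)=\|u-u_0\|^2,\qquad X(u,w)=\omega(u)\,(Zu,-\mathbf e).
$$

On the unit ball, $f$ and $X$ have $C^{1,1}$ norms bounded independently of $b$ and $\ell$.

Let $\mathcal G_x$ be the linear isomorphism that sends the chart gradient of a function at $x\in\mathbb X_+$ to its Riemannian gradient at $V(x)$. It is smooth in $x$ and commutes with $*$, and $\mathcal G_0$ is the embedding of $\mathbb X$. Define $\Psi(x)\in\mathbb X_-$ by

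$$
(\mathcal G_x\Psi(x))J=\mathcal G_x\mathcal L^\top X(\mathcal Lx).
$$

For $\|x+z\|\le1/4$ the losses are

$$
\varphi_1=K_0+f(\mathcal Lx)+\langle\Psi(x),z\rangle,\qquad \varphi_2=K_0+f(\mathcal Lx)-\langle\Psi(x),z\rangle. \tag{7}
$$

Extend $\varphi_i-K_0$ to $\mathrm{Gr}(n,2)$ by a fixed smooth radial cutoff supported in $\|a\|\le1/2$. Then $\varphi_2(\Theta)=\varphi_1(S\Theta)$. Choose the constant $K_0$ so that $e^{-\varphi_i}\le b^2$ everywhere. Both agents start at $V(\mathcal L^{-1}(u_0,0))$.

The next lemma shows that the required preconditioners arise from an actual Fisher computation.

**Lemma 2.** *The losses (7) are the negative log-likelihoods of a categorical model with one observation per agent. The model has the exact factorization $A=I_2$, $B=\nabla(-\log p)$, with $B$ bounded and Lipschitz. For this model, (4) gives*

$$
F_{1,k}^{-1}Y=\mu H(\Theta_{1,k})Y,\qquad F_{2,k}^{-1}Y=\mu SH(S\Theta_{2,k})SY.
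$$

*Here $\mu>0$ depends only on $\lambda$, the matrix $H(\Theta)$ depends only on the span of $\Theta$, and at $V(a)$,*

$$
QH=\operatorname{diag}(0,\Lambda+bD,\dots,\Lambda+bD)+\mathcal O(\|a\|+b^2). \tag{8}
$$

*Assumption 2 holds. Its constant and the bounds on $B$ depend only on $\lambda,m,C_0$.*

Lemmas 1 and 2 are proved in Appendix B. From now on we absorb $\mu$ into the step sizes and assume $0\le\beta_k\le b^2$.

### 3.4 Lower bounds

By symmetry, $\Theta_{2,k}=\Theta_{1,k}^*$ and $y_{2,k}=y_{1,k}^*$ for all $k$. Let $x_k+z_k$ be the chart coordinate of agent 1, and put $(u_k,w_k)=\mathcal Lx_k$. We measure the relative rotation of the frames by

$$
h_k=\tfrac12\arg\big(\operatorname{tr}M_k+\mathrm i\langle M_k,J\rangle\big),\qquad M_k=\Theta_{2,k}^\top\Theta_{1,k}.
$$

Define also

$$
\begin{gathered}
r_k=(r_k^u,r_k^w)=\cos h_k\,\nabla f(u_k,w_k)+\sin h_k\,X(u_k,w_k),\\
s_{-1}=0,\qquad s_k=\rho s_{k-1}+\beta_k\|r_k\|,\qquad E_k=\sum_{l<k}\beta_l^2\|r_l\|^2 .
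\end{gathered}
$$

The vector $r_k$ is the biased gradient that the agents follow. The quantity $s_k$ bounds the recent step lengths, and $E_k$ measures the sum of their squares.

**Lemma 3.** *Suppose $\|(u_l,w_l)\|\le b^2$ and $|h_l|\le2b$ for all $l\le k$. Then $\|z_{k+1}\|\le Cbs_k$ and*

$$
(u_{k+1},w_{k+1})=(u_k,w_k)-\beta_kr_k+\mathcal O(b^2s_k), \tag{9}
$$

$$
h_{k+1}=h_k+\kappa_k(bq_k-h_k)+\mathcal O(b^2s_k^2). \tag{10}
$$

*Here $\frac14\beta_k^2\|r_k\|^2\le\kappa_k\le Cb^2s_k$ and $|q_k|\le1$. If $3\|r_k^w\|\le\|r_k^u\|$, then $q_k\ge0.7$.*

**Lemma 4.** *For every sequence $\beta_k\in[0,b^2]$ and every $k$, the hypotheses of Lemma 3 hold, $u_k\in\ell\mathcal K$, and*

$$
h_k\ge\tfrac b2\big(1-e^{-E_k/4}\big), \tag{11}
$$

$$
\|\operatorname{grad}\varphi(\bar\Theta_k)\|\ge c\big(\|\nabla_uf(u_k,w_k)\|+h_k\,\omega(u_k)\big). \tag{12}
$$

These estimates explain the exponent. Crossing the tube requires a path of length of order $\varepsilon^{-1/2}$. Doing so in $K$ steps forces $E_K\gtrsim1/(\varepsilon K)$, while (11) and (12) require $E_K\lesssim\sqrt\varepsilon$. The two lemmas and the next two theorems are proved in Appendix C.

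**Theorem 2.** *There is an absolute constant $n$ with the following property. Fix $\alpha\in(0,1]$, $\sigma\in[0,1)$, $\lambda>0$ and the mixing matrix (6). There are $L,\bar\beta,c,\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, some two-agent likelihood problem on $\mathrm{Gr}(n,2)$ satisfying Assumption 2 has a common initial frame with this property: for every sequence $\beta_k\in[0,\bar\beta]$, the iterates of (3)–(4) satisfy*

$$
\|\operatorname{grad}\varphi(\bar\Theta_K)\|^2\le\varepsilon\quad\Longrightarrow\quad\#\{k<K:\beta_k\neq0\}\ge c\,\varepsilon^{-3/2}.
$$

**Theorem 3.** *Fix $\alpha,\sigma,\lambda$ and $W$ as in Theorem 2. There are a $C^\infty$ two-agent likelihood problem on $\mathrm{Gr}(6,2)$ satisfying Assumption 2, a common initial frame, and constants $\bar\beta,c,C>0$ such that the following hold for (3)–(4) with any sequence $\beta_k\in[0,\bar\beta]$.*

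1. *$\inf_k\|\operatorname{grad}\varphi(\bar\Theta_k)\|>0$.*
2. *If $\sum_k\beta_k^2=\infty$, then $\liminf_k\|\operatorname{grad}\varphi(\bar\Theta_k)\|\ge c$.*
3. *If $\beta_k\equiv\beta>0$, then $\|\operatorname{grad}\varphi(\bar\Theta_k)\|\ge c\beta$ for all $k$, and $\|\operatorname{grad}\varphi(\bar\Theta_k)\|\ge c$ for all $k\ge C\beta^{-3}$.*

**Remark 1.** Each instance is fixed before the step sizes are chosen, so both theorems cover adaptive step-size rules. On the instance of Theorem 3, Theorem 1 shows that the gradient norm does fall to order $\beta$. It then rises to a constant level and stays there. The horizon $\beta^{-3}$ in Theorem 1 is therefore sharp.

**Remark 2.** By Lemma 2, the instances satisfy the assumptions of Hu et al. (2023, Theorem 1) whenever $\sigma\in(0,1/(2\sqrt2)]$. The results also hold if the local factor in (4) is left undamped and inverted on the range of $Q$; see the end of Appendix B.2.

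## 4 Concluding remarks

With common step sizes below a fixed threshold, the worst-case complexity of DRNGD on the Grassmann manifold is $\Theta(\varepsilon^{-3/2})$. This is the order that Euclidean decentralized gradient descent attains without tracking. Neither step-size tuning nor additional consensus iterations improve it, whereas the Stiefel projection in the consensus term restores $\mathcal O(1/\varepsilon)$.

Our instances are constructed likelihood models, and we make no claim about the size of the effect on particular data sets. The lower bounds also use a local Kronecker factor. We leave open the exact rate of (3) when all agents use the same preconditioner.

# Appendix

## A Proof of Theorem 1

Constants in this section depend only on $n,d,N,L,\alpha,\sigma$. For a family of matrices $(U_i)$, let $\operatorname{dev}(U)^2=\sum_i\|U_i-\frac1N\sum_jU_j\|^2$. With $P_i=P(\Theta_i)$, put

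$$
\delta=\operatorname{dev}(\Theta),\quad e=\operatorname{dev}(P),\quad \tilde Y=\operatorname{dev}(y),\quad Y^2=\sum_i\|y_i\|^2,\quad \mathcal S_k=\sum_{l<k}Y_l^2 .
$$

We have $e\le C\delta$ and $Q_i\Theta_j=(P_j-P_i)\Theta_j=\mathcal O(e)$. Hence $\|\xi_i\|\le C(e+\beta Y)$. The average of the $y_i$ equals that of the $g_i$, and

$$
\tilde Y^+\le\sigma\tilde Y+C\min\{1,e+\beta Y\}. \tag{13}
$$

In particular, $Y\le C$ at every iteration.

**Subspace disagreement.** We use the identities

$$
\begin{gathered}
P_i^+=P_i+\xi_i\Theta_i^\top+\Theta_i\xi_i^\top+\mathcal O(\|\xi_i\|^2),\qquad Q_i\Theta_j\Theta_i^\top=Q_iP_j+\mathcal O(e\delta),\\
Q_iP_j+P_jQ_i=(P_j-P_i)+(P_j-P_i)^2 .
\end{gathered}
$$

They give $P_i^+=(1-\alpha)P_i+\alpha\sum_jw_{ij}P_j+\mathcal O(e\delta+\beta Y)$. So there is a constant $\delta_*>0$ such that

$$
e^+\le\rho e+C\beta Y\qquad\text{whenever }\delta\le\delta_*. \tag{14}
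$$

Suppose $\delta_l\le\delta_*$ for all $l<k$. Summing the geometric recursions (13) and (14), we obtain

$$
e_k\le C\beta,\qquad\sum_{l\le k}e_l^2\le C\beta^2\mathcal S_k,\qquad\sum_{l<k}\tilde Y_l^2\le C(1+\beta^2\mathcal S_k). \tag{15}
$$

**Frame disagreement.** By (5), the matrix $\Theta_i^\top\Theta_j$ changes by $\mathcal O(e^2+\beta^2Y^2)$ per iteration, and it starts at $I$. Also $\|\Theta_j-\Theta_i\|\le\|Q_i\Theta_j\|+\|\Theta_i^\top\Theta_j-I\|$. With (15), this gives

$$
\delta_k\le C_1(\beta+\beta^2\mathcal S_k). \tag{16}
$$

**Descent.** Put $G_i=\operatorname{grad}\varphi(\Theta_i)$. Then $\|G_i-y_i\|\le\tilde Y+C\delta$ and

$$
\varphi(\Theta_i^+)\le\varphi(\Theta_i)+\langle G_i,\xi_i\rangle+C\|\xi_i\|^2 .
$$

Note that $Q_i\Theta_j+Q_j\Theta_i=(Q_i-Q_j)(\Theta_j-\Theta_i)=\mathcal O(e\delta)$ and $G_i-G_j=\mathcal O(\delta)$. Since $W$ is symmetric, it follows that $\sum_{i,j}w_{ij}\langle G_i,Q_i\Theta_j\rangle=\mathcal O(e\delta)$. Therefore

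$$
\sum_i\varphi(\Theta_i^+)\le\sum_i\varphi(\Theta_i)-\frac{\beta}{2L}Y^2+C\beta(\tilde Y^2+\delta^2)+C(e\delta+\beta^2Y^2).
$$

Sum this over $l<k$. By (15), $\sum_{l<k} e_l\delta_l\le C\beta(\mathcal S_k\sum_{l<k}\delta_l^2)^{1/2}$. For small $\beta$, Young's inequality then gives, after enlarging $C_1$,

$$
\beta\mathcal S_k\le C_1\Big(1+\beta\sum_{l<k}\delta_l^2\Big). \tag{17}
$$

**Induction.** Put $C_2=C_1(1+2C_1)$ and require $C_2\bar\beta\le\delta_*$. Let $k\le C_2^{-2}\beta^{-3}$, and suppose $\delta_l\le C_2\beta$ for $l<k$. Then (17) gives $\beta\mathcal S_k\le2C_1$, and (16) gives $\delta_k\le C_2\beta$. Both bounds therefore hold for all $k\le C_2^{-2}\beta^{-3}$. Since $\mathrm{err}_k\le C(Y_k^2+\delta_k^2)$, the first claim follows.

**The Stiefel projection.** The projection of $\Theta_j$ onto the tangent space of $\mathrm{St}(n,d)$ at $\Theta_i$ is

$$
\Theta_j-\Theta_i+\tfrac12\Theta_i(\Theta_j-\Theta_i)^\top(\Theta_j-\Theta_i).
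$$

For the modified method, (13) and (14) thus hold with $\delta$ in place of $e$. By induction, so does (15), for all $k$. The derivative of $\varphi$ vanishes along rotations of the frame, so the descent argument applies with the same replacement. Now (17) reads $\beta\mathcal S_k\le C(1+\beta^3\mathcal S_k)$. Hence $\sum_{l<k}\mathrm{err}_l\le C\mathcal S_k\le C/\beta$ for all $k$. ∎

## B Proofs in Subsection 3.3

### B.1 Proof of Lemma 1

We use two classical results.

*Embedding (Assouad, 1983).* For some integer $m_0$ there is a map $G_0:\mathbb R\to\mathbb R^{m_0}$ with $2|s-t|^{1/2}\le\|G_0(s)-G_0(t)\|\le C|s-t|^{1/2}$ for all $s,t$.

*Extension (Whitney, 1934; Glaeser, 1958).* Let $\mathcal K\subset\mathbb R^m$ be closed. Suppose that $\Phi:\mathcal K\to\mathbb R$ and $\Phi':\mathcal K\to\mathbb R^m$ satisfy, for all $\bar u,\bar u'\in\mathcal K$,

$$
\|\Phi'(\bar u')-\Phi'(\bar u)\|\le M\|\bar u'-\bar u\|,\qquad|\Phi(\bar u')-\Phi(\bar u)-\langle\Phi'(\bar u),\bar u'-\bar u\rangle|\le M\|\bar u'-\bar u\|^2 .
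$$

Then $\Phi$ extends to $\mathbb R^m$ with a $C(m)M$-Lipschitz gradient that equals $\Phi'$ on $\mathcal K$.

All constants in this proof are absolute. Mollify $G_0$ at a small fixed scale and subtract a constant. This gives a smooth map $G$ with bounded first and second derivatives such that

$$
G(0)=0,\qquad\|G(t)\|\le C|t|^{1/2},\qquad\|G(s)-G(t)\|\ge|s-t|^{1/2}\ \text{ for }|s-t|\ge1 .
$$

Let $m=m_0+2$ and identify $\mathbb R^m$ with $\mathbb C\times\mathbb R^{m_0}$. For $\vartheta\in\mathbb R$ and $\nu=(\nu_1,\nu_2)\in\mathbb R\times\mathbb R^{m_0}$ with $\|\nu\|<1/2$, put

$$
\Xi(\vartheta,\nu)=\big((1+\nu_1)e^{\mathrm i\vartheta},\ G(\vartheta)+\nu_2\big).
$$

This map is injective. Indeed, equal first components force $\vartheta-\vartheta'\in2\pi\mathbb Z$, and a nonzero difference gives $\|G(\vartheta)-G(\vartheta')\|>1$.

The derivative of $\Xi$ is bounded. Its inverse is locally explicit: $\vartheta$ is a branch of the argument of the first component, and $\nu$ is read off from the formula. Thus the image contains a ball of fixed radius around each point with $\|\nu\|\le1/4$. On these balls the inverse has bounded first and second derivatives.

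In these coordinates define

$$
\psi=\|\nu\|^2+\operatorname{dist}(\vartheta,[0,T])^2,\qquad\Phi=-\vartheta+A_0\psi,\qquad\bar u_0=\Xi(0,0).
$$

The gradient of $\psi$ with respect to $(\vartheta,\nu)$ has norm $2\sqrt\psi$, so $\|\nabla\psi\|\ge c\sqrt\psi$. Condition 3 of Definition 1 therefore holds for a large absolute constant $A_0$. Conditions 2 and 4, the bound on $\nabla\Phi$ on $\mathcal K$, the bound on the size of $\mathcal K$, and property 1 of the lemma are immediate.

If $\vartheta\le T$, then $\partial_\vartheta\Phi\le-1$, so $\|\nabla\Phi\|\ge c$. If $\bar u\in\mathcal K$ and $\vartheta>T$, then $\|\bar u-\bar u_0\|\ge\sqrt T-1/4\ge\sqrt T/2$. This proves property 2.

It remains to extend $\Phi$ from $\mathcal K$ with a constant independent of $T$. For two points within the fixed radius above, the extension conditions follow from the local derivative bounds. For two points farther apart, they follow from the boundedness of $\nabla\Phi$ and $\psi$ on $\mathcal K$, together with

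$$
|\vartheta-\vartheta'|\le1+\big(\|\bar u-\bar u'\|+\tfrac12\big)^2\le C\|\bar u-\bar u'\|^2 .\qquad∎
$$

### B.2 Proof of Lemma 2

Let $B_0\in\mathbb R^{n\times n}$ be block diagonal, with a zero top block and all other blocks equal to $\sqrt\lambda\,(2(\Lambda+bD)^{-1}-I)$. These blocks are positive definite for small $b$. Let $e_1,e_2$ be the first two standard basis vectors of $\mathbb R^n$. Write $B_0=\frac1{2m}\sum_{l=1}^{2m}c_lc_l^\top$ with each $c_l$ orthogonal to $e_1,e_2$.

The labels are $0$ and the triples $(l,j,\pm)$ with $l\le2m$ and $j\le2$. Agent 1 has the model

$$
p(0\mid\Theta)=e^{-\varphi_1(\Theta)},\qquad p(l,j,\pm\mid\Theta)=\big(1-e^{-\varphi_1(\Theta)}\big)\frac{1\pm\tanh(c_l^\top P(\Theta)e_j)}{8m}.
$$

Agent 2 has the model $p(\cdot\mid S\Theta)$. Both observe the label $0$, so their losses are $\varphi_1$ and $\varphi_2$.

Extend $\varphi_1-K_0$ and $c_l^\top Pe_j$ to a neighborhood of $\mathrm{St}(n,2)$ as functions of the column span, and cut them off smoothly farther away. Euclidean and Riemannian gradients then agree on $\mathrm{St}(n,2)$. Since $e^{-\varphi_1}\le b^2$, every $B=\nabla(-\log p)$ is bounded and Lipschitz, with constants depending only on $\lambda,m,C_0$.

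With $A=I_2$ we have $\hat A_{i,k}=\bar A_{i,k}=I_2$. The first factor in (4) is therefore a fixed multiple of $I_2$. Put

$$
H=2\sqrt\lambda\,(Q\hat BQ+\sqrt\lambda I)^{-1},\qquad\hat B=\mathbb E[BB^\top].
$$

By (2), $H$ depends only on the span. It is Lipschitz and has spectrum in $[c,2]$. This gives the formulas for $F_{i,k}^{-1}$ and Assumption 2.

At $V(0)$, the label $(l,j,\pm)$ has $B=\mp c_le_j^\top V(0)+\mathcal O(b^2)$, and the label $0$ has probability at most $b^2$. Hence $\hat B=B_0+\mathcal O(b^2)$ there. This proves (8) at $a=0$, and the Lipschitz bound gives it for general $a$. ∎

For the undamped variant in Remark 2, use the blocks $2\sqrt\lambda(\Lambda+bD)^{-1}$ in $B_0$, and let $H$ be $2\sqrt\lambda$ times the inverse of $Q\hat BQ$ on the range of $Q$. Then (8) and the symmetry hold again. Appendix C uses no other property of the preconditioners.

## C Proofs in Subsection 3.4

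### C.1 Proof of Lemma 3

Write $\Theta,\xi,y,Q$ for the quantities of agent 1. Put

$$
\tilde y=\tfrac12(y-y^*),\qquad\eta=\|z\|+b\|\tilde y\|,\qquad v=\mathcal L^{-1}r\in\mathbb X_+,\qquad p=hvJ-bD\Lambda^{-1}v\in\mathbb X_- .
$$

Then $\|v\|^2\le\|r\|^2\le2\|v\|^2$ and $\mathcal L^\top r=\Lambda^{-1}v$. Under the hypotheses, $\|r_l\|\le C$ and $s_l\le Cb^2$ for $l\le k$. Since $X(u_0,0)=0$, we have $\eta_0=0$.

We carry two inductive statements: $\eta\le b^2$, and $\Theta=V(x+z)R_\phi$ for some $|\phi|\le1$. The second gives $M=R_{2\phi}+\mathcal O(\|z\|)$, so $\phi=h+\mathcal O(\|z\|)$ and $|\phi|\le3b$. It persists because each step below has size $\mathcal O(b^2)$.

**Step 1: the tracked direction.** By (2) and (7),

$$
g_1=\mathcal G_x\big(\mathcal L^\top\nabla f+\Psi\big)R_h+\mathcal O(\|z\|).
$$

The average of the trackers is $\frac12(g_1+g_1^*)$. By the definition of $\Psi$, this equals $\mathcal G_x\mathcal L^\top r+\mathcal O(\|z\|)$. Hence

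$$
y=\Lambda^{-1}v+\mathcal O\big(b^2\|r\|+\|z\|+\|\tilde y\|\big). \tag{18}
$$

**Step 2: the motion of the subspaces.** Introduce the aligned frame $U=\Theta R_{-h}=V(x+z)R_{\phi-h}$ and the aligned step $\zeta=\xi R_{-h}$. Since $QV(x+z)=0$ and $\|x\|,\|z\|\le b^2$,

$$
QU^*=-2z+\mathcal O(b^2\|z\|),\qquad Q(\Theta^*)U=2z+\mathcal O(b^2\|z\|). \tag{19}
$$

From (3), $\zeta=\frac\gamma2QU^*R_{-2h}-\beta QHyR_{-h}$. Insert (8), (18) and (19), and use $R_{-h}=I-hJ+\mathcal O(b^2)$ and $\beta\le b^2$. This yields

$$
\zeta=-\beta v-\gamma z+\beta p+\mathcal O(b\eta+b^2\beta\|r\|).
$$

In particular, $\|\zeta\|\le C(\eta+\beta\|r\|)\le Cb^2$.

The new subspace is spanned by $U+\zeta$. The step $\zeta$ is horizontal, and at $V(0)$ the differential of the chart is the identity on $\mathbb X$. Therefore

$$
\zeta=\Delta x+\Delta z+\mathcal O(b^2\|\zeta\|). \tag{20}
$$

Separating the components in $\mathbb X_+$ and $\mathbb X_-$ gives

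$$
\Delta x=-\beta v+\mathcal O(b\eta+b^2\beta\|r\|),\qquad z^+=(1-\gamma)z+\beta p+\mathcal O(b\eta+b^2\beta\|r\|). \tag{21}
$$

Moreover $\tilde y^+=\sigma\tilde y+\mathcal O(\|\zeta\|)$, $\sigma\le1-\gamma$ and $\|p\|\le Cb\|r\|$. Thus

$$
\eta^+\le(1-\gamma+Cb)\eta+Cb\beta\|r\|\le\rho\eta+Cb\beta\|r\| .
$$

It follows that $\eta_{k+1}\le Cbs_k\le b^2$, which closes the induction and bounds $z_{k+1}$. Since $s_{k-1}\le2s_k$, the errors in (21) are $\mathcal O(b^2s_k)$, and $\|\zeta_k\|\le Cs_k$. This proves (9).

**Step 3: the rotation of the frames.** The functional $\chi(M)=\operatorname{tr}M+\mathrm i\langle M,J\rangle$ satisfies $\chi(R_{-h}MR_{-h})=e^{-2\mathrm ih}\chi(M)$. By the definition of $h$, the matrix $U^{*\top}U=R_{-h}MR_{-h}$ is therefore symmetric. It also equals $I+\mathcal O(\|z\|)$.

Put $M'=R_{-h}M^+R_{-h}$, so that $2\Delta h=\arg\chi(M')$. Apply (5) to the aligned frames. The two normalizing factors contribute symmetric terms up to $\mathcal O(s_k^3)$. Hence $\operatorname{tr}M'=2+\mathcal O(b^2)$ and

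$$
\langle M',J\rangle=\langle Q(\Theta^*)U,\zeta^*J\rangle+\langle\zeta,QU^*J\rangle+\langle\zeta,\zeta^*J\rangle+\mathcal O(s_k^3).
$$

By (19) and (20), the three inner products equal $2\langle z,\Delta xJ\rangle$, $2\langle z,\Delta xJ\rangle$ and $2\langle\Delta z,\Delta xJ\rangle$, up to $\mathcal O(b^2s_k^2)$. Consequently

$$
\Delta h=\tfrac12\langle z+z^+,\Delta xJ\rangle+\mathcal O(b^2s_k^2)=-\tfrac\beta2\langle z+z^+,vJ\rangle+\mathcal O(b^2s_k^2). \tag{22}
$$

**Step 4: the sign of the rotation.** Define $\tau_0=0$ and $\tau_{k+1}=(1-\gamma)\tau_k+\beta_k$, so that $\beta_k\le\tau_{k+1}\le Cb^2$. Let $\epsilon_k=z_k-\tau_kp_k$. By (21),

$$
z_{k+1}=\tau_{k+1}p_k+(1-\gamma)\epsilon_k+\mathcal O(b^2s_k).
$$

The matrix $p$ is a Lipschitz function of $(x,h)$, so $\|p_{k+1}-p_k\|\le Cs_k$. Thus $\|\epsilon_{k+1}\|\le(1-\gamma)\|\epsilon_k\|+Cb^2s_k$. Since $s_l\le\rho^{l-k}s_k$ for $l\le k$ and $1-\gamma<\rho$, we get $\|\epsilon_k\|\le Cb^2s_k$. Therefore

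$$
z_k+z_{k+1}=(\tau_k+\tau_{k+1})p_k+\mathcal O(b^2s_k).
$$

Substituting this in (22) gives (10), with

$$
\kappa_k=\tfrac12(\tau_k+\tau_{k+1})\beta_k\|v_k\|^2,\qquad q_k=\frac{\langle D\Lambda^{-1}v_k,v_kJ\rangle}{\|v_k\|^2},
$$

and $q_k=1$ if $v_k=0$. The bounds on $\kappa_k$ follow from those on $\tau_k$. Multiplying out the $2\times2$ blocks gives

$$
\langle D\Lambda^{-1}v,vJ\rangle=2\langle v',v''\rangle=\|v\|^2-\tfrac32\|r^w\|^2 .
$$

Hence $|q_k|\le1$. If $3\|r^w\|\le\|r^u\|$, then $\|r^w\|^2\le\|r\|^2/10\le\|v\|^2/5$, and so $q_k\ge0.7$. ∎

### C.2 Proof of Lemma 4

Put $\Gamma_k=\|r_k^u\|-3\|r_k^w\|-\sqrt b\,s_{k-1}$. We prove by induction that

$$
\Gamma_k\ge0,\qquad0\le h_k\le2b,\qquad u_k\in\ell\mathcal K. \tag{23}
$$

This holds at $k=0$, where $w_0=0$ and $h_0=0$. Suppose it holds up to index $k$. Recall that

$$
r^u=\cos h\,\nabla_uf+\sin h\,\omega Zu,\qquad r^w=\cos h\,w-\sin h\,\omega\mathbf e .
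$$

Since $\|r^w\|\le\|r^u\|$ and $\|Zu\|\le1/2$, at each of these indices we have

$$
\big|\,\|w\|-\omega\tan h\,\big|\le\|\nabla_uf\|+\tfrac12\omega\tan h. \tag{24}
$$

On $\ell\mathcal K$ we have $\omega\le b^4$ and $\|\nabla_uf\|\le C_0b\ell$. Hence $\|w\|\le b^2/2$, and Lemma 3 applies up to index $k$.

**The cone condition.** The map $\nabla_uf$ is $C_0b$-Lipschitz, and (10) gives $\Delta h=\mathcal O(b^2s_k)$. With (9), this yields

$$
r_{k+1}^u=r_k^u+\mathcal O(bs_k),\qquad r_{k+1}^w=(1-\beta_k)r_k^w+\mathcal O(bs_k).
$$

Using $s_k=(1-\gamma/2)s_{k-1}+\beta_k\|r_k\|$, we obtain for small $b$

$$
\Gamma_{k+1}\ge\Gamma_k+3\beta_k\|r_k^w\|+\tfrac\gamma4\sqrt b\,s_{k-1}-2\sqrt b\,\beta_k\|r_k\| .
$$

Since $\|r_k\|\le\Gamma_k+4\|r_k^w\|+\sqrt b\,s_{k-1}$, it follows that $\Gamma_{k+1}\ge(1-2\sqrt b\,\beta_k)\Gamma_k\ge0$.

**The angle.** Let $\Pi_j=\prod_{l=j+1}^k(1-\kappa_l)$. Solving (10) gives

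$$
h_{k+1}=\sum_{j\le k}\Pi_j\big(bq_j\kappa_j+\mathcal O(b^2s_j^2)\big),\qquad\sum_{j\le k}\Pi_j\kappa_j=1-\Pi_{-1},
$$

where $q_j\in[0.7,1]$ by the cone condition.

By convexity, $s_j^2\le\rho s_{j-1}^2+\beta_j^2\|r_j\|^2/(1-\rho)$, so $s_j^2\le C\sum_{l\le j}\rho^{j-l}\kappa_l$. Also $1-\kappa_l\ge\sqrt\rho$ for small $b$, so $\Pi_j\le\rho^{-(j-l)/2}\Pi_l$ for $l\le j$. These two bounds give $\sum_j\Pi_js_j^2\le C(1-\Pi_{-1})$. Therefore

$$
(0.7b-Cb^2)(1-\Pi_{-1})\le h_{k+1}\le(b+Cb^2)(1-\Pi_{-1}).
$$

As $\Pi_{-1}\le e^{-E_{k+1}/4}$, this proves $h_{k+1}\le2b$ and (11).

**The trap.** Put $\bar u_l=u_l/\ell$ and $\hat\tau_l=\sum_{j\le l}\rho^{l-j}\beta_j\le Cb^2$. For $l\le k$ we have $\|r_l\|\le2\|r_l^u\|\le Cb\ell$, so $s_l\le Cb\ell\hat\tau_l$. Equation (9) becomes

$$
\bar u_{l+1}-\bar u_l=-b\beta_l\nabla\Phi(\bar u_l)+\mathcal O(b^3\hat\tau_l). \tag{25}
$$

Each step thus changes $\bar u$ and $\psi$ by $\mathcal O(b^3)$. If $\psi(\bar u_l)\ge1/32$, conditions 2 and 3 of Definition 1 give

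$$
\psi(\bar u_{l+1})\le\psi(\bar u_l)-b\beta_l/C_0+Cb^3\hat\tau_l .
$$

Let $j\le k$ be the last index with $\psi(\bar u_j)\le1/32$. Sum the last inequality over $j<l\le k$, and use $\sum_{l=j+1}^k\hat\tau_l\le C(b^2+\sum_{l=j+1}^k\beta_l)$. We get $\psi(\bar u_{k+1})\le1/32+Cb^3\le1/16$. This completes the proof of (23).

**The gradient.** By (24), $\|w\|+\|\nabla_uf\|\ge\frac12h\omega$. Hence

$$
\|\nabla f\|\ge c\big(\|\nabla_uf\|+h\omega\big)\ge c\|r^u\| .
$$

The frame $\bar\Theta_k$ is the polar factor of $\frac12(\Theta+\Theta^*)=\cos h_k\,V(x_k)+\mathcal O(\|z_k\|)$. Thus $\bar\Theta_k=V(x_k)+\mathcal O(\|z_k\|)$. Since $\varphi=K_0+f(\mathcal Lx)$ in this part of the chart,

$$
\|\operatorname{grad}\varphi(\bar\Theta_k)\|\ge c\|\nabla f(u_k,w_k)\|-C\|z_k\| .
$$

Finally, $\Gamma_k\ge0$ gives $\|z_k\|\le Cbs_{k-1}\le C\sqrt b\,\|r_k^u\|\le C\sqrt b\,\|\nabla f(u_k,w_k)\|$. For small $b$ this proves (12). ∎

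### C.3 Proof of Theorem 2

Use the tube. Fix $b$ small enough for Lemmas 2–4; this choice does not depend on $\ell$. The threshold for the original step sizes is then $\bar\beta=b^2/\mu$. From here on, constants may depend on $b$, but not on $\ell$ or on the step sizes.

Set $\ell=C_3\sqrt\varepsilon$, which is at most $b^3$ for small $\varepsilon$. Since $\nabla_uf=b\ell\nabla\Phi(\bar u)$, inequality (12) lets us choose $C_3$ so that

$$
\|\operatorname{grad}\varphi(\bar\Theta_K)\|^2\le\varepsilon\quad\Longrightarrow\quad\|\nabla\Phi(\bar u_K)\|<1/C_0 .
$$

Suppose the left side holds, and let $K_+$ be the number of nonzero step sizes before iteration $K$. Lemma 1 gives $\vartheta(\bar u_K)>T=b^6/\ell^2$ and $\omega(u_K)\ge b^6/4$.

By (25), consecutive points $\bar u_k$ are within distance $1/C_0$. Lemma 1, equation (9) and the Cauchy–Schwarz inequality therefore give

$$
T\le C_0\sum_{k<K}\|\bar u_{k+1}-\bar u_k\|\le\frac C\ell\sum_{k<K}s_k\le\frac C\ell\sum_{k<K}\beta_k\|r_k\|\le\frac C\ell\sqrt{K_+E_K}.
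$$

Thus $K_+E_K\ge c/\varepsilon$. On the other hand, (11) and (12) give

$$
\sqrt\varepsilon\ge c\,h_K\,\omega(u_K)\ge c\min\{1,E_K\}.
$$

For small $\varepsilon$ this forces $E_K\le C\sqrt\varepsilon$. Hence $K_+\ge c\,\varepsilon^{-3/2}$. ∎

### C.4 Proof of Theorem 3

Use the ring, so that $n=6$ and the model is $C^\infty$. Fix a sufficiently small $b$. As in Appendix C.3, constants may depend on it.

On the compact annulus $\ell\mathcal K$, the function $\omega$ vanishes only at $u_0$, where $\nabla_uf\neq0$. Hence $\|\nabla_uf\|+\omega\ge c$ there. The vector $\nabla_uf$ is radial, so it is orthogonal to $Zu=Ju$, and

$$
\|r^u\|^2=\cos^2h\,\|\nabla_uf\|^2+\sin^2h\,\omega^2\|u\|^2\ge ch^2 .
$$

Together with (11) and (12), this gives for all $k$

$$
\|\operatorname{grad}\varphi(\bar\Theta_k)\|\ge c\min\{1,E_k\},\qquad E_{k+1}\ge E_k+c\beta_k^2\min\{1,E_k\}^2. \tag{26}
$$

Before the first nonzero step the iterates do not move, and the gradient is nonzero. After that step, $E_k$ is positive and nondecreasing. This proves statement 1. If $\sum_k\beta_k^2=\infty$, then (26) forces $E_k\to\infty$, which proves statement 2.

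Now let $\beta_k\equiv\beta$ and $k_0=\lceil1/\beta\rceil$. By (25), for $k\le k_0$ the distance $\|\bar u_k-\bar u_0\|$ is at most $b$ times a constant independent of $b$. It is therefore at most $1/16$. For these $k$ we have $\|\nabla_uf\|\ge c$, so the gradient norm is at least $c$ and $E_{k_0}\ge c\beta$. By (26), the gradient norm is at least $c\beta$ at all later iterations.

Starting from a value $E\le1$, (26) shows that $E_k$ doubles within $C/(\beta^2E)$ iterations. Summing this geometric series from $E=c\beta$ gives $E_k\ge1$ for all $k\ge C\beta^{-3}$. The first inequality in (26) now proves statement 3. ∎
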